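# ON NESTEROV'S SEMIDEFINITE BOUND OVER THE ℓ₁ UNIT BALL FOR PLANAR AND BOUNDED-GENUS MATRICES WITH NON-NEGATIVE OFF-DIAGONAL ENTRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinar and Teboulle asked whether Nesterov's semidefinite bound for maximizing a quadratic form over the $\ell_1$ unit ball is exact when the off-diagonal entries are non-negative. It is known not to be. We prove that for such a matrix of order $n$ the bound is within a factor $4(1+\ln n)$ of the optimal value if the graph of the matrix is planar, and within $4(g+1)(1+\ln n)$ if it has orientable genus $g$. Without either the sign condition or the condition on the graph, the ratio can be a power of $n$. The proof rests on a counting theorem for the same matrices: up to a factor $4(g+1)$, the number of eigenvalues that are at least $\lambda$ equals the largest number of disjoint principal submatrices that each have an eigenvalue at least $\lambda$. The argument is topological and does not give a rounding algorithm.

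**Keywords.** Non-convex quadratic optimization, $\ell_1$-norm constraint, semidefinite programming relaxation, planar graph, nodal domain, Borsuk–Ulam theorem.

## 1. Introduction

Since the work of Goemans and Williamson [11], semidefinite relaxations of non-convex quadratic problems have been judged by their worst-case ratio to the true optimum. Good guarantees are available on the cube. Much less is known for the problem

$$[QPL1]\qquad v_*:=\max\{x^TQx:\ \|x\|_1\le 1,\ x\in\mathbb R^n\}$$

with an indefinite matrix $Q$. Nesterov [18] proposed the upper bound

$$v_N:=\max\{\langle Q,X\rangle:\ 0\preceq X\preceq \operatorname{Diag}(v),\ e^Tv\le1\}$$

and left its quality open. Pinar and Teboulle [19] derived it from a variational formula for the $\ell_1$ norm. On numerical evidence they asked, in their Problem 2, whether $v_N=v_*$ when the off-diagonal entries of $Q$ are non-negative.

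Later results have mostly been negative. Xia [20] disproved the conjectured equality, and Hsia [14] proved that [QPL1] is NP-hard. Tighter relaxations were given in [5], but Bandeira, Mixon and Steinerberger [2] showed that the natural relaxation based on the entrywise $\ell_1$ norm can be off by a factor of order $\sqrt n$. Bhattiprolu [3] proved that, for each fixed $\varepsilon>0$, no polynomial-time algorithm approximates $v_*$ within $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms.

In this note we show that the sign condition of [19] does make the bound accurate when the interactions between the variables can be drawn on a fixed surface. If $Q$ has non-negative off-diagonal entries and its graph has orientable genus at most $g$, then

$$v_*\le v_N\le 4(g+1)(1+\ln n)\,v_*.$$

Nothing is assumed about the diagonal, the sizes of the entries or the degrees. The class includes every matrix "diagonal minus weighted Laplacian" on a two-dimensional grid or planar mesh. Each of the two hypotheses alone allows a polynomial ratio. We do not know whether the logarithm is needed.

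The main step is a statement about eigenvalues. For a matrix of the same class, $j$ eigenvalues at or above a level $\lambda$ force at least $j/(4g+4)$ disjoint principal submatrices to reach the *same* level $\lambda$. The closest earlier result we know is the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan [15]. On graphs of bounded genus it gives a number proportional to $j$ of disjointly supported vectors whose Rayleigh quotients are at most a constant multiple of the $j$-th Laplacian eigenvalue. The Fefferman–Phong estimates for Schrödinger operators [9] likewise lose a constant in the strength of the potential. We cannot afford such a loss, since multiplying the Laplacian part of $Q$ by a constant can make $Q$ negative definite.

Our method comes instead from the study of eigenvalue multiplicities begun by Cheng [6] and Colin de Verdière [7]. The use of antipodal maps built on the sign patterns of a subspace is due to Lovász and Schrijver [16] and was developed by van der Holst and Pendavingh [13]. Those papers concern vectors with essentially one positive and one negative nodal domain. We allow any number of domains, by combining their idea with spaces of finitely supported measures, as used by Bahri and Coron [1], and with a three-dimensional representation of connected sets. An appendix collects the auxiliary facts.

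We finish with notation. The space of symmetric $n\times n$ matrices is $S_n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and eigenvalues $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_n$. The vector of ones is $e$. For $S\subset\{1,\dots,n\}$, $A[S]$ is the principal submatrix on $S$, and $v(S)=\sum_{i\in S}v_i$. A matrix is *Metzler* if its off-diagonal entries are non-negative. The *graph* of $A$ has an edge $ij$ whenever $i\ne j$ and $A_{ij}\neq0$. A *connected set* is a non-empty set of vertices that induces a connected subgraph. Genus means orientable genus, and throughout

$$\kappa:=4(g+1).$$

## 2. The spectral form of the bound and a trivial estimate

Let $\Delta=\{v\ge0:\ e^Tv\le1\}$, and for $v\in\Delta$ put

$$A(v):=\operatorname{Diag}(\sqrt v)\,Q\operatorname{Diag}(\sqrt v).$$

Both $v_*$ and $v_N$ are tied to the spectrum of this matrix.

**Lemma 1.** *Let $Q\in S_n$. Then:*

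*(a) $v_N=\max_{v\in\Delta}\sum_j\max\{\lambda_j(A(v)),0\}$;*

*(b) $\lambda_{\max}(A(v)[S])\le v_*\,v(S)$ for all $v\in\Delta$ and all non-empty $S$.*

*Proof.* (a) One has $0\preceq X\preceq\operatorname{Diag}(v)$ exactly when $X=\operatorname{Diag}(\sqrt v)\,Y\operatorname{Diag}(\sqrt v)$ for some $0\preceq Y\preceq I$. Then $\langle Q,X\rangle=\langle A(v),Y\rangle$, whose maximum over $Y$ is the sum of the positive eigenvalues of $A(v)$.

(b) Let $y$ be a unit vector supported on $S$, and let $x_i=\sqrt{v_i}\,y_i$. By Cauchy–Schwarz, $\|x\|_1^2\le v(S)$. Since $v_*\ge0$, we get $y^TA(v)y=x^TQx\le v_*\,v(S)$. □

Let $p$ be the number of positive eigenvalues of $Q$. The matrix $A(v)$ has at most $p$ positive eigenvalues, and each is at most $v_*$. With the inequality $v_*\le v_N$ of [19], this gives the trivial estimate

$$v_*\le v_N\le p\,v_*.$$

Some loss is unavoidable even for planar Metzler matrices. If $Q$ is the adjacency matrix of the hexagon, then $x^TQx\le2ab\le1/2$ on the unit ball, where $a$ and $b$ are the $\ell_1$ norms of $x$ on the two colour classes. The positive eigenvalues of $Q$ are $2,1,1$, so $v=e/6$ gives $v_N\ge2/3$.

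Lemma 1 also shows how to improve the trivial estimate. If many disjoint sets $S$ satisfy $\lambda_{\max}(A(v)[S])\ge\lambda_j(A(v))$, then one of them has small weight $v(S)$, and so $\lambda_j(A(v))$ is small. The next section produces such sets.

## 3. Counting eigenvalues by disjoint sets

### 3.1. Nodal domains and representations

Let $G$ be a graph on $\{1,\dots,n\}$. A *nodal domain* of $f\in\mathbb R^n$ is the vertex set of a component of the subgraph induced on $\{i:f_i>0\}$, or of the subgraph induced on $\{i:f_i<0\}$.

We want to mark nodal domains by points that move continuously with $f$, in such a way that the marks of disjoint domains never meet. The following definition provides room for the marks.

**Definition 1.** A *representation of $G$ of type $(d_0,\dots,d_r)$* assigns to each connected set $D$ a rank $\rho(D)\in\{0,\dots,r\}$ and a non-empty compact contractible set $U_D\subset\mathbb R^{d_{\rho(D)}}$, such that:

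- (R1) if $D\subset E$, then $\rho(D)\le\rho(E)$;
- (R2) if $D\subset E$ and $\rho(D)=\rho(E)$, then $U_D\subset U_E$;
- (R3) if $D\cap E=\emptyset$ and $\rho(D)=\rho(E)$, then $U_D\cap U_E=\emptyset$.

**Proposition 1.** *Suppose that $G$ has a representation of type $(d_0,\dots,d_r)$. Let $\mathcal F$ be a family of connected sets with at most $m$ pairwise disjoint members. Let $L\subset\mathbb R^n$ be a subspace in which every non-zero vector has a nodal domain containing a member of $\mathcal F$. Then*

$$\dim L\le m\sum_{k=0}^r(d_k+1).$$

*Proof.* We may assume $L\neq\{0\}$, so that $m\ge1$. For a connected set $D$, let $\nu(D)$ be the largest number of pairwise disjoint members of $\mathcal F$ inside $D$. Call $D$ *active* if $\nu(D)\ge1$.

*Step 1: faces.* Let $P=\{f\in L:\|f\|_1\le1\}$, a centrally symmetric polytope. By a face we mean a non-empty proper face. The relative interior of a face $F$ of $P$ lies in the relative interior of one face of the $\ell_1$ ball. All its vectors therefore have the same sign pattern, and we may speak of the nodal domains $D$ of $F$ and of their signs $\varepsilon_D$. If $F'\subset F$, then each nodal domain of $F'$ lies in a nodal domain of $F$ with the same sign.

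Every face has an active domain. Let $\rho(F)$ be the largest rank of an active domain of $F$, and let $\mathcal A(F)$ be the set of active domains of that rank.

*Step 2: a contractible set for each face.* Let $C_F$ be the set of signed measures

$$\mu=\sum_{D\in\mathcal A(F)}\varepsilon_D\,\mu_D,$$

where $\mu_D$ is a non-negative measure supported on at most $\nu(D)$ points of $U_D$, and the total masses of the $\mu_D$ add up to 1. We give measures the weak topology. The sets $C_F$ have four properties.

(i) Every $\mu\in C_F$ is non-zero and is supported on at most $m$ points. Indeed, the domains are disjoint. So the sets $U_D$ are disjoint by (R3), and $\sum_D\nu(D)\le m$.

(ii) $C_{-F}=-C_F$.

(iii) If $F'\subset F$ and $\rho(F')=\rho(F)$, then $C_{F'}\subset C_F$. To see this, note that each $D'\in\mathcal A(F')$ lies in an active domain $D$ of $F$ with the same sign. By (R1), $\rho(F')\le\rho(D)\le\rho(F)$. Hence $D\in\mathcal A(F)$, and $U_{D'}\subset U_D$ by (R2). The measure $\sum_{D'\subset D}\mu_{D'}$ is supported on at most $\sum_{D'\subset D}\nu(D')\le\nu(D)$ points.

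(iv) $C_F$ is contractible. Contract each $U_D$ within itself to a point $z_D$, and push the measures forward along this homotopy. The number of support points does not increase, so we stay in $C_F$. We end in the convex hull of the measures $\varepsilon_D\delta_{z_D}$, which is a convex subset of $C_F$.

*Step 3: one odd map for each rank.* Consider the barycentric subdivision of $\partial P$, whose simplices correspond to chains of faces. Let $K_k$ be the subcomplex of the chains whose faces all have rank $k$. We construct a continuous odd map $\psi_k$ on $K_k$ that sends each simplex into $C_F$, where $F$ is the largest face of its chain.

We proceed by induction on the dimension of the simplices. They come in pairs $\{\tau,-\tau\}$ of disjoint simplices. If $\tau$ is a vertex, send it to any element of $C_F$. Otherwise $\psi_k$ is already defined on $\partial\tau$, with values in $C_F$ by (iii), and it extends over $\tau$ by (iv). On $-\tau$ put $\psi_k(y)=-\psi_k(-y)$, which is allowed by (ii).

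*Step 4: Borsuk–Ulam.* By Lemma 4 of the appendix there is a continuous map $\varphi_k:\mathbb R^{d_k}\to\mathbb R^{(d_k+1)m}$ whose integral against any non-zero signed measure on at most $m$ points is non-zero. By (i), the map

$$\Psi_k(y):=\int\varphi_k\,d\psi_k(y)$$

is continuous, odd and nowhere zero on $K_k$.

Grouping barycentric coordinates by rank, write each $y\in\partial P$ as a convex combination $\sum_kt_ky_k$ with $y_k\in K_k$, omitting the terms with $t_k=0$. The weights $t_k$ are continuous in $y$, and $y_k$ is continuous where $t_k>0$. Define

$$\Psi(y):=\big(t_0\Psi_0(y_0),\dots,t_r\Psi_r(y_r)\big),$$

with a zero block when $t_k=0$. This map is continuous because each $\Psi_k$ is bounded. It is also odd and nowhere zero. Since $\partial P$ is a sphere of dimension $\dim L-1$, the Borsuk–Ulam theorem [17] shows that the target space has dimension at least $\dim L$. □

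### 3.2. A representation of planar graphs

We set up the construction on a general surface, since the next subsection uses it too. Let $G$ be drawn without crossings on a closed orientable surface $\Sigma$ of genus $g$. Thicken the vertices to discs and the edges to bands. Fix a point $\infty$ outside the thickened drawing, and put $\Sigma^\circ=\Sigma\setminus\{\infty\}$. For $\Omega\subset\Sigma$, let $h(\Omega)$ be the number of vertices in $\Omega$.

For a connected set $D$, let $T_D$ be the union of the discs of its vertices and the bands of the edges with both ends in $D$. This is a compact connected subsurface, and disjoint sets give disjoint subsurfaces. The components of $\Sigma\setminus T_D$ that do not contain $\infty$ are the *holes* of $D$. The *filling* $\widehat D$ is the union of $T_D$ and its holes.

Thus $\widehat D$ is a compact connected subsurface, its boundary lies in $T_D$, and its complement is connected and contains $\infty$. If $D\subset E$, then $\widehat D\subset\widehat E$.

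**Lemma 2.** *If $D$ and $E$ are disjoint connected sets, then either $\widehat D\cap\widehat E=\emptyset$, or the filling of one lies in a hole of the other.*

*Proof.* The connected set $T_E$ lies in one component of $\Sigma\setminus T_D$. Suppose that this component is a hole $H$. Then $\Sigma\setminus H$ is connected, contains $\infty$ and misses $T_E$, so $\widehat E\subset H$. The same argument applies with $D$ and $E$ exchanged.

In the remaining case, $T_E\cap\widehat D=\emptyset$ and $T_D\cap\widehat E=\emptyset$. Then the connected set $\widehat D$ misses $\partial\widehat E$ and has points outside $\widehat E$, so it misses $\widehat E$. □

Define

$$\rho(D):=1-\chi(\widehat D),$$

where $\chi$ is the Euler characteristic. Both $\widehat D$ and the closure of its complement are connected surfaces with boundary. Their Euler characteristics are therefore at most 1, and they add up to $2-2g$. Hence $0\le\rho(D)\le2g$. The filling is a disc when $\rho(D)=0$ and an annulus when $\rho(D)=1$.

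Discs are contractible, but the fillings of disjoint sets may be nested. We separate them in a third dimension, by letting each set pass over its holes at a height greater than the number of vertices they contain. For $\rho(D)=0$, put

$$b_D(z):=\begin{cases}0&\text{if } z\in T_D,\\ h(H)+1&\text{if } z\text{ lies in the hole }H,\end{cases}$$

$$U_D:=\{(z,t):\ z\in\widehat D,\ b_D(z)\le t\le h(\widehat D)\}.\tag{1}$$

These sets lie in $\Sigma\times[0,n]$, which we embed in $\mathbb R^3$ as a thickened surface. They are compact, since $b_D$ is lower semicontinuous. As $D$ is non-empty, $b_D\le h(\widehat D)$. Raising $t$ therefore retracts $U_D$ onto the disc $\widehat D\times\{h(\widehat D)\}$, and $U_D$ is contractible.

To check (R2), let $D\subset E$ and $z\in\widehat D$. Either $z\in T_E$, or $z$ lies in a hole of $E$ that is contained in a hole of $D$. In both cases $b_E(z)\le b_D(z)$. Since also $h(\widehat D)\le h(\widehat E)$, we get $U_D\subset U_E$.

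To check (R3), we may assume by Lemma 2 that $\widehat E$ lies in a hole $H$ of $D$. The points of $U_E$ lie over $H$ at height at most $h(\widehat E)\le h(H)$. The points of $U_D$ over $H$ have height at least $h(H)+1$. So the two sets are disjoint.

When $g=0$ all ranks are zero, and (1) is a representation of type $(3)$.

### 3.3. Surfaces of higher genus

For the positive ranks, intervals will suffice. All isotopies below take place in $\Sigma^\circ$.

**Lemma 3.** *If $D\subset E$ are connected sets, then $\rho(D)\le\rho(E)$. If equality holds, then $\widehat D$ and $\widehat E$ are isotopic.*

*Proof.* Remove a thin collar from $\widehat D$ to obtain an isotopic surface $Z$ in the interior of $\widehat E$. Let $R$ be a component of the closure of $\widehat E\setminus Z$. It meets $\partial Z$, because $\widehat E$ is connected. It also meets $\partial\widehat E$, because $\Sigma\setminus Z$ is connected and contains $\infty$. So $R$ has at least two boundary circles, and $\chi(R)\le0$. Equality holds only for an annulus joining $\partial Z$ to $\partial\widehat E$. Both claims now follow from $\chi(\widehat E)=\chi(Z)+\sum_R\chi(R)$. □

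This proves (R1). It also shows that (R2) only compares sets with isotopic fillings. There are finitely many fillings, so intervals belonging to different isotopy classes can be translated apart. It is therefore enough to treat one isotopy class at a time.

*Rank one.* The fillings in the class are annuli, and their core circles are non-contractible in $\Sigma^\circ$ by Lemma 5(a) of the appendix. Orient all these core circles, including the boundary circles, so that they are freely homotopic. Since $\Sigma^\circ$ is not compact, it carries a 1-form $\alpha$ such that $d\alpha$ is an area form. Call $\int_c\alpha$ the *flux* of a circle $c$. Let $U_D$ be the closed interval between the fluxes of the two boundary circles of $\widehat D$.

By Stokes' theorem, every core circle of $\widehat D$ has its flux in $U_D$. By continuity, every value in $U_D$ occurs in this way. If $D\subset E$, then the core circles of $\widehat D$ are core circles of $\widehat E$, which gives (R2).

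Now let $D$ and $E$ be disjoint. The annulus $\widehat E$ cannot lie in a hole of $D$. Its core would then separate the two boundary circles of $\widehat D$ within $\widehat D$, whereas $T_D$ joins them and misses the core. By symmetry and Lemma 2, the two fillings are disjoint. By Lemma 5(b), a core circle of $\widehat D$ and a core circle of $\widehat E$ bound an annulus of positive area, so their fluxes differ. This gives (R3).

*Rank at least two.* Call a hole of $D$ *full* if it contains a subsurface isotopic to $\widehat D$. Let $b(D)$ be the largest value of $h(H)+1$ over the full holes $H$, or 0 if there is none. Put

$$U_D:=[\,b(D),\,h(\widehat D)\,],$$

which is a non-empty interval.

Let $D\subset E$, and let $H$ be a full hole of $E$. It contains a subsurface isotopic to $\widehat D$, so it meets $\widehat D$ by Lemma 5(c). Being connected and disjoint from $T_D$, it lies in a hole of $D$, which is then full. Hence $b(E)\le b(D)$, and (R2) follows.

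If $D$ and $E$ are disjoint, their fillings still meet, by Lemma 5(c). By Lemma 2 we may assume that $\widehat E$ lies in a hole $H$ of $D$. This hole is full, so $h(\widehat E)\le h(H)<b(D)$, which gives (R3).

We have built a representation of type $(3,1,\dots,1)$, with $2g$ entries equal to 1. For this type, $\sum_k(d_k+1)=4+4g=\kappa$, and Proposition 1 gives the following result.

**Proposition 2.** *Let $G$ have genus at most $g$, and let $\mathcal F$ be a family of connected sets with at most $m$ pairwise disjoint members. If every non-zero vector of a subspace $L$ has a nodal domain containing a member of $\mathcal F$, then $\dim L\le\kappa m$.*

One consequence involves no matrix at all.

**Corollary 1.** *Let $G$ have genus at most $g$, and let $v\in\Delta$. Every subspace $L\subset\mathbb R^n$ of dimension $j\ge1$ contains a non-zero vector all of whose nodal domains $D$ satisfy $v(D)\le\kappa/j$.*

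*Proof.* Otherwise Proposition 2 applies to the family of connected sets of weight greater than $\kappa/j$. Fewer than $j/\kappa$ of these can be pairwise disjoint, so $j<j$. □

In the plane this is an analogue of the polynomial partitioning theorem of Guth and Katz [12], with an arbitrary linear space of functions in place of the polynomials.

### 3.4. The counting theorem

For $A\in S_n$ and $\lambda\in\mathbb R$, let $N(A,\lambda)$ be the number of eigenvalues of $A$ that are at least $\lambda$, counted with multiplicity. Let $\pi(A,\lambda)$ be the largest number of pairwise disjoint non-empty sets $S$ with $\lambda_{\max}(A[S])\ge\lambda$.

**Theorem 1.** *Let $A\in S_n$ be a Metzler matrix whose graph has genus at most $g$. Then for every real $\lambda$,*

$$\frac{\pi(A,\lambda)}{\kappa}\le N(A,\lambda)\le\kappa\,\pi(A,\lambda).$$

*Proof.* Let $L$ be spanned by the eigenvectors with eigenvalue at least $\lambda$, and put $B=A-\lambda I$. Write a non-zero $f\in L$ as the sum of its restrictions $f_D$ to its nodal domains. An edge $ij$ between two different domains has $f_if_j<0$ and $B_{ij}>0$. Therefore

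$$0\le f^TBf\le\sum_Df_D^TBf_D,$$

and some domain $D$ has $\lambda_{\max}(A[D])\ge\lambda$. Proposition 2, applied to the family of all connected sets with this property, gives the upper bound.

For the lower bound, take $\pi(A,\lambda)$ disjoint sets as in the definition. Passing to components, we may assume that they are connected. Contracting each of them and deleting the other vertices gives a graph of genus at most $g$. This graph is $\kappa$-colourable, by the four colour theorem if $g=0$, and by Heawood's bound $(7+\sqrt{1+48g})/2\le\kappa$ otherwise. So at least $\pi(A,\lambda)/\kappa$ of the sets are pairwise non-adjacent. The principal submatrix on their union is block diagonal, and eigenvalue interlacing completes the proof. □

## 4. The quality of the bound

### 4.1. A logarithmic guarantee

We return to [QPL1]. Only the upper bound of Theorem 1 is needed.

**Theorem 2.** *Let $Q\in S_n$ be a Metzler matrix whose graph has genus at most $g$, and let $p\ge1$ be its number of positive eigenvalues. Then*

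$$v_*\le v_N\le\kappa\big(1+\ln\lceil p/\kappa\rceil\big)\,v_*\le4(g+1)(1+\ln n)\,v_*.$$

*If $Q$ has no positive eigenvalue, then $v_*=v_N=0$.*

*Proof.* The last statement and the inequality $v_*\le v_N$ are contained in the trivial estimate of Section 2. Let $v$ attain the maximum in Lemma 1(a), and let $A=A(v)$. This matrix is Metzler, and its graph is a subgraph of that of $Q$.

Let $\lambda_j=\lambda_j(A)$ be positive. By Theorem 1 there are $q=\lceil j/\kappa\rceil$ disjoint sets $S_1,\dots,S_q$ with $\lambda_{\max}(A[S_l])\ge\lambda_j$. Adding the inequalities of Lemma 1(b), we get

$$q\,\lambda_j\le v_*\sum_{l=1}^qv(S_l)\le v_*.$$

Since $A$ has at most $p$ positive eigenvalues,

$$v_N\le v_*\sum_{j=1}^p\frac1{\lceil j/\kappa\rceil}\le\kappa\,v_*\sum_{q=1}^{\lceil p/\kappa\rceil}\frac1q\le\kappa\big(1+\ln\lceil p/\kappa\rceil\big)v_*.\qquad\square$$

The drawing of the graph is used only in the analysis, and the relaxation itself is unchanged. Both $v_*$ and $v_N$ are invariant under sign changes of the variables, so the theorem also covers matrices that become Metzler after such a change. By Proposition 3 of [19], the non-convex bound $v_R$ of that paper equals $v_*$ for Metzler matrices. Theorem 2 therefore also estimates the value $v_R$, the subject of Problem 1 there, on the present class.

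### 4.2. Both hypotheses are needed

**Proposition 3.** *Let $k\ge2$ be a power of two.*

*(a) There is a Metzler matrix of order $k$ with $v_N\ge\frac14\sqrt k\,v_*>0$.*

*(b) There is a symmetric matrix of order $n=2k^2+k$ with a planar graph and $v_N\ge\frac16n^{1/4}v_*>0$.*

*Proof.* Let $H$ be the Sylvester–Hadamard matrix of order $k$. It is symmetric with entries $\pm1$, and it has the eigenvalues $\sqrt k$ and $-\sqrt k$, each $k/2$ times.

(a) The matrix $Q=ee^T+H$ has entries 0 and 2, so $0<v_*\le2$. Since $Q\succeq H$, Lemma 1(a) with $v=e/k$ gives $v_N\ge\sqrt k/2$.

(b) Let $W=H/\sqrt k$. Introduce variables $a_{ij}$ for $0\le i\le k$, $1\le j\le k$, and $s_{ij}$ for $1\le i,j\le k$. With the convention $s_{i0}=0$, consider the equations

$$s_{ij}-s_{i,j-1}=W_{ij}\,a_{i-1,j},\qquad s_{ij}-s_{i,j-1}=W_{ij}\,a_{ij}\qquad(1\le i,j\le k).\tag{2}$$

Put $x_j=a_{0j}$ and $y_i=s_{ik}$. For each $x$ the system has exactly one solution, and in it $a_{ij}=x_j$ and $y=Wx$.

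Let $z\in\mathbb R^n$ consist of $x$, $y$, and the remaining variables multiplied by a small $\eta>0$. Write (2) as $Cz=0$. Its solutions are $z=Bx$, where $B$ consists of the blocks $I$, $W$ and $\eta B'$, with $B'$ independent of $\eta$. Define $Q$ by

$$z^TQz=\|x\|_2^2-M\|Cz\|_2^2.$$

Place $a_{ij}$ at the point $(j,i+\frac12)$ and $s_{ij}$ at $(j+\frac12,i)$. The two equations with index $(i,j)$ contribute edges of two triangles. These triangles share a side, have disjoint interiors, and lie in the unit square centred at $(j,i)$. So the graph of $Q$ is planar.

Give weight $v_l=1/(4k)$ to the coordinates of $x$ and $y$, and $1/(2n)$ to the others. Then $v\in\Delta$, and for small $\eta$,

$$B^T\operatorname{Diag}(v)^{-1}B=8kI+2n\eta^2B'^TB'\preceq9kI.$$

By Schur complements, $X=BB^T/(9k)$ satisfies $X\preceq\operatorname{Diag}(v)$. As $CB=0$, we obtain $v_N\ge\langle Q,X\rangle=1/9$ for every $M$.

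On the other hand, if $Cz=0$ and $\|z\|_1\le1$, then

$$\|x\|_2^2=y^TWx\le\frac{\|x\|_1\|y\|_1}{\sqrt k}\le\frac1{4\sqrt k}.$$

Maximizers of [QPL1] satisfy $M\|Cz\|_2^2\le1$. By compactness, $0<v_*\le1/(2\sqrt k)$ once $M$ is large. The ratio $v_N/v_*$ is then at least $2\sqrt k/9$, which exceeds $n^{1/4}/6$ because $n\le3k^2$. □

The graph in (a) has genus at most $k^2$, so the worst-case ratio grows at least as a power of $g$. Part (b) shows that no argument that ignores the signs, such as one based only on planar separators, can give Theorem 2.

Three questions remain. The first concerns the logarithm, which comes from bounding the eigenvalues one at a time.

**Problem 1.** Is $v_N/v_*$ bounded by an absolute constant on planar Metzler matrices?

Our use of the Borsuk–Ulam theorem is not constructive. Theorem 2 estimates the optimal value by semidefinite programming, but it does not find a point that attains the estimate.

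**Problem 2.** For a planar Metzler matrix, can one find in polynomial time a feasible $x$ with $x^TQx\ge v_N/O(\log n)$?

Finally, Proposition 1 applies to any graph with a representation of small total dimension.

**Problem 3.** Do Theorems 1 and 2 hold on every proper minor-closed class of graphs, with a constant depending on the class in place of $\kappa$?

## 5. Appendix: regular maps and curves on surfaces

### 5.1. Regular maps

Maps that send any $m$ distinct points to linearly independent vectors are classical; see [4]. We include the short general-position argument.

**Lemma 4.** *For all $d,m\ge1$ there is a continuous map $\varphi:\mathbb R^d\to\mathbb R^{(d+1)m}$ such that the images of any $s\le m$ distinct points are linearly independent.*

*Proof.* Put $q=(d+1)m$, and let $\Phi(z)\in\mathbb R^M$ list the monomials in $z$ of degree less than $m$. By interpolation, $\Phi$ sends any $s\le m$ distinct points to independent vectors.

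Fix $s\le m$. Consider the tuples $(T,z_1,\dots,z_s,t)$ in which $T$ is a $q\times M$ matrix, the $z_i$ are distinct, $t$ is a unit vector in $\mathbb R^s$, and

$$T\sum_it_i\Phi(z_i)=0.$$

For fixed $z$ and $t$ these are $q$ independent linear conditions on $T$. So the tuples form a smooth manifold of dimension $qM-q+ds+s-1<qM$, and its projection to the space of matrices has measure zero. Choose $T$ outside these projections for $s=1,\dots,m$, and let $\varphi=T\Phi$. □

### 5.2. Curves on surfaces

We use two standard facts about an orientable surface; see Epstein [8] and also [10]. A contractible simple closed curve bounds a disc. Two disjoint, freely homotopic, non-contractible simple closed curves bound an annulus. The notation below is that of Section 3.2.

**Lemma 5.** *(a) If $\rho(D)\ge1$, then no boundary circle of $\widehat D$ is contractible in $\Sigma^\circ$.*

*(b) Two disjoint, non-contractible, oriented simple closed curves that are freely homotopic in $\Sigma^\circ$ bound an annulus in $\Sigma^\circ$ lying to the left of one and to the right of the other.*

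*(c) If $\rho(D)\ge2$, then every subsurface isotopic to $\widehat D$ in $\Sigma^\circ$ meets $\widehat D$.*

*Proof.* (a) Suppose that a boundary circle bounds a disc $B\subset\Sigma^\circ$. The set $\Sigma\setminus\widehat D$ is connected, contains $\infty$ and misses $\partial B$, so $B\subset\widehat D$. As $\partial B\subset\partial\widehat D$ and $\widehat D$ is connected, $B=\widehat D$. Thus $\rho(D)=0$.

(b) The annulus exists by the second standard fact. If it lay on the same side of both curves, one of them would be freely homotopic to its own reverse. This is impossible, because no non-trivial element of the free group $\pi_1(\Sigma^\circ)$ is conjugate to its inverse.

(c) Suppose that $Z_1=\widehat D$ and an isotopic copy $Z_2$ are disjoint. Take corresponding boundary circles $c_1,c_2$, oriented so that $Z_i$ lies to the left of $c_i$. By (a) and (b), they bound an annulus $R$ that lies to the left of $c_i$ for one index $i$. The connected set $Z_i\setminus c_i$ enters $R$ and misses $\partial R$, so $Z_i\subset R$. All boundary circles of $Z_i$ are non-contractible, so they are core circles of $R$. Hence $Z_i$ is an annulus, which contradicts $\rho(D)\ge2$. □
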